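# Simulating Additive Mixtures via Squaring: Approximation and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared subtractive mixtures can be exponentially smaller than additive ones, and additive mixtures can be exponentially smaller than a single real square. Both facts concern exact representation, and they leave open how much a density estimator can lose by squaring. We show that it loses at most a constant. Every structured monotonic probabilistic circuit (PC) can be replaced by one polynomial-size squared circuit whose log-likelihood is lower by at most 1.28 nats, for any number of variables and any data distribution. With polynomially many squares, all marginal and conditional queries are preserved up to a small relative error. We then prove that some error is unavoidable. A hidden Markov model of size $N$ with continuous observations can require sum-of-squares circuits of size $N^{\Omega(\log N)}$, whatever their input functions. This answers an open question of Loconte, Mengel and Vergari. For squared circuits with marginalized latent variables the same simulations hold, and the exact separation becomes exponential. In both cases relative error $\varepsilon$ costs $\varepsilon^{-2}$ squares, up to factors polynomial in $N$, until the exact lower bound is reached.

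## 1 Introduction

A mixture model must output non-negative values, and there are two common ways to guarantee this. One can add components with non-negative weights, which in deep form gives *monotonic* PCs such as hidden Markov models (HMMs). Alternatively, one can allow any weights and square the result:
$$
q(\mathbf X)\ \propto\ c_1(\mathbf X)^2+\dots+c_k(\mathbf X)^2. \tag{1}
$$
Here each $c_i$ is a structured-decomposable circuit. The case $k=1$ is the squared PC of Loconte et al. (2024), which includes real Born machines. Complex Born machines correspond to $k=2$.

Loconte et al. (2024) proved that one square can be exponentially smaller than every structured monotonic PC for the same function. Loconte et al. (2025) and Wang & Van den Broeck (2025) then proved the reverse separation for one real square, so the two classes are regarded as incomparable. The reverse separations rest on the linear independence of square roots of primes. They say nothing about approximation, or about more than one square. Loconte et al. (2025) left open whether some structured monotonic PC has no small sum of compatible squares.

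In this paper we ask *how many squares are needed to simulate an additive mixture*. The answer depends on the accuracy required. For a model of size $N$, we obtain the following bounds.

| Accuracy | Number of squares |
|---|---|
| log-likelihood within 1.28 nats | one real square suffices |
| log-likelihood within 0.58 nats | one complex square suffices |
| relative error $\varepsilon\ge N^{-c\log N}$ everywhere | $\mathrm{poly}(N)/\varepsilon^2$ suffice, and $\Omega(1/\varepsilon^2)$ can be necessary |
| exact | $N^{\Omega(\log N)}$ can be necessary |

Here $c>0$ is a constant. The losses in the first two rows are per data point and do not grow with the number of variables.

**Contributions.** **i)** We give a randomized construction that turns any structured monotonic PC into $k$ squares, with a dimension-free loss in log-likelihood (Thm. 1). **ii)** We show that polynomially many squares approximate the PC at all inputs at once (Thm. 2). **iii)** We separate monotonic PCs from sums of squares and show that the dependence on $\varepsilon$ in Thm. 2 is optimal (Thm. 3). **iv)** Our simulations also cover locally purified states and Inception PCs, and we separate these exponentially from sums of squares (Thm. 4). The upper bounds hold over any domain, while the lower bounds use continuous variables.

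## 2 Monotonic, Squared and Purified Circuits

A *vtree* is a rooted binary tree whose leaves are the variables $\mathbf X$. The *scope* of a node is the set of leaves below it.

**Definition 1 (Structured circuit).** A *structured circuit* $c$ is a computational graph in which every unit is placed at a node of a vtree. An input unit lies at a leaf and computes an arbitrary real function of its variable. A product unit lies at an inner node and multiplies one unit from each of the two children. A sum unit computes a real linear combination of units at its own node. The output lies at the root. The size $|c|$ is the number of edges. The circuit is *monotonic* if all weights and input functions are non-negative.

We call Eq. (1) a *sum of $k$ squares*. The squares are *compatible* if the $c_i$ share a vtree. Marginalization is tractable when products of pairs of input functions can be integrated (Loconte et al., 2024). It is convenient to treat monotonic PCs as part of a larger class.

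**Definition 2 (Purified PC).** A *purified PC* computes $f(\mathbf x)=\sum_{\mathbf h}c(\mathbf x,\mathbf h)^2$, where $c$ is a structured circuit over $\mathbf X$ and finite-valued latent variables $\mathbf H$. Its size counts the units and edges of $c$ and the states of each latent variable.

Purified PCs are the real-valued form of Inception PCs (Wang & Van den Broeck, 2025) and the tree version of locally purified states (Glasser et al., 2019). Each is a sum of squares, but with exponentially many terms in general. The following inclusion appears in various forms in those works, and App. A recalls its proof.

**Proposition 1 (Purifying monotonic PCs).** *A structured monotonic PC of size $N$ is a purified PC of size $O(N^2)$, whose observed input functions are the square roots of the original ones.*

Taking square roots preserves tractable integration for Gaussian, categorical and Binomial inputs.

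## 3 Simulating Deep Mixtures with Few Squares

### 3.1 Sketching the Latent Variables

For fixed $\mathbf x$, a unit $g$ of a purified PC computes a vector $\mathbf a_g(\mathbf x)$ indexed by the assignments to the latent variables in its scope. Product units take Kronecker products of these vectors, and $f(\mathbf x)$ is the squared norm of the output vector. We keep the vectors short by applying a Gaussian projection at every vtree node. This is the recursive scheme used to sketch tensors by Ahle et al. (2020) and Ma & Solomonik (2022), applied here to the latent indices only.

> **Algorithm 1** $\mathsf{sketch}(c,K,k)$
>
> 1. For each vtree node $\nu$, draw a matrix $\mathbf G_\nu$ with $K_\nu$ rows and independent $\mathcal N(0,1/K_\nu)$ entries. Use $K_\nu=k$ at the root and $K_\nu=K$ elsewhere.
> 2. For an input unit $g$ at $\nu$, set $\mathbf b_g=\mathbf G_\nu\mathbf a_g$.
> 3. For a product unit $g=g_1g_2$ at $\nu$, set $\mathbf b_g=\mathbf G_\nu(\mathbf b_{g_1}\otimes\mathbf b_{g_2})$.
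> 4. For a sum unit $g=\sum_i w_ig_i$, set $\mathbf b_g=\sum_iw_i\mathbf b_{g_i}$.
> 5. Return the vector $\mathbf b(\mathbf X)\in\mathbb R^k$ of the output unit.

Units without observed variables become constants and are absorbed into the weights. Hence, for a purified PC of size $N$, each entry of $\mathbf b$ is a structured circuit of size $O(NK^3)$. It has the same observed input functions as $c$, and its vtree is that of $c$ restricted to $\mathbf X$. Thus $\|\mathbf b\|^2$ is a sum of $k$ compatible squares.

### 3.2 One Square Suffices for the Log-Likelihood

With natural logarithms, define
$$
\kappa_k=-\mathbb E\log\frac{\chi^2_k}{k}=\log\frac k2-\frac{\Gamma'(k/2)}{\Gamma(k/2)}\le\frac2k .
$$
Then $\kappa_2=0.577\ldots$ is Euler's constant and $\kappa_1=\kappa_2+\log 2=1.270\ldots$.

**Theorem 1 (Log-likelihood of $k$ squares).** *Let $p$ be the distribution of a structured monotonic or purified PC of size $N$. Let $\mathcal D$ be any distribution on $\{p>0\}$, and let $k\ge1$ and $0<\eta\le1$. There is a distribution $q$, given by a sum of $k$ compatible squares of size $\mathrm{poly}(N/\eta)$ each, such that*
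$$
\mathbb E_{\mathbf x\sim\mathcal D}\log\frac{q(\mathbf x)}{p(\mathbf x)}\ \ge\ -\kappa_k-\eta .
$$
*In particular, taking $\mathcal D=p$ gives $\mathrm{KL}(p\,\|\,q)\le\kappa_k+\eta$.*

We prove this in App. B.1. The distribution $\mathcal D$ may be a training set or the unknown data distribution, and $p$ need not fit it well. For example, whatever log-likelihood an HMM attains, a real Born machine of polynomial rank attains it up to 1.28 nats per sequence.

### 3.3 Polynomially Many Squares Suffice for All Queries

A bound on the log-likelihood does not control conditioning on rare evidence. For that we need a stronger notion: $\tilde f$ *$\varepsilon$-approximates* $f$ if $(1-\varepsilon)f\le\tilde f\le(1+\varepsilon)f$. Every marginal and conditional probability is then correct up to a factor $\frac{1+\varepsilon}{1-\varepsilon}$, and all zeros are preserved.

**Theorem 2 (Uniform simulation).** *Let $0<\varepsilon<1$. Every purified PC of size $N$ is $\varepsilon$-approximated at all inputs by a sum of $O(\varepsilon^{-2}N\log N)$ compatible squares of size $\mathrm{poly}(N/\varepsilon)$. Alg. 1 finds one with probability at least $1/2$.*

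See App. B.2 for a proof. By Prop. 1, the theorem applies to monotonic PCs with $\mathrm{poly}(N)/\varepsilon^2$ squares.

**No simulation in the other direction.** Loconte et al. (2024) obtain their exponential lower bound from the non-negative rank of unique disjointness. That rank bound depends only on the support of the matrix (Kaibel & Weltge, 2015), so it survives every relative error $\varepsilon<1$. Under relative approximation, sums of compatible squares are therefore *strictly* more expressive efficient than structured monotonic PCs, and exactly as expressive efficient as purified PCs.

## 4 Separating Monotonic PCs from Sums of Squares

We now show that the error in Thm. 2 cannot be removed. Let $m\ge2^{16}$ be a power of two and let $s=m^6$. For an index $e$, introduce variables $U^e_{a,l}$ and $W^e_{a,j,l}$ in $[0,1]$, where $a\in[2m]$ and $j,l\in[2s]$. Define the gadgets
$$
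g_e=\sum_{j=1}^{2s}\prod_{a=1}^{2m}\sum_{l=1}^{2s}\big(W^e_{a,j,l}U^e_{a,l}\big)^2,
\qquad
\tilde g_e=\sum_{j=1}^{2s}(-1)^j\prod_{a=1}^{2m}\sum_{l=1}^{2s}W^e_{a,j,l}U^e_{a,l}.
$$

**The monotonic function.** Take a graph with a source, $m$ layers of $r=m^2$ vertices, and a sink, and join consecutive layers completely. Identify its source-to-sink paths with $\pi\in[r]^m$, and let
$$
\mathsf{PATH}_m=\sum_{\pi\in[r]^m}\ \prod_{\text{edges }e\text{ of }\pi}g_e .
$$
Order the variables by layer, then by $e$, then by $a$. A hidden state $(e,j,l)$ records the current choices and decides whether a variable $x$ contributes $x^2$ or $1$. So $\mathsf{PATH}_m$ is an unnormalized inhomogeneous HMM, and hence a structured monotonic PC, of size $\mathrm{poly}(m)$.

**The purified function.** Using $4m$ gadgets, let
$$
\mathsf{TWIN}_m=\sum_{\alpha\in\{0,1\}^m}\Big(\prod_{i=1}^m\tilde g_{(0,i,\alpha_i)}+\prod_{i=1}^m\tilde g_{(1,i,\alpha_i)}\Big)^2 .
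$$
Treat each $\alpha_i$ as a latent variable and group it with the four gadgets of index $i$. This gives a purified PC of size $\mathrm{poly}(m)$.

**The squares we allow.** We call $c_1,\dots,c_k$ *admissible* if one of the following holds.

- **(a)** Each $c_i$ is a structured circuit of size at most $2^m$, with its own vtree and arbitrary measurable input functions.
- **(b)** The $c_i$ are sum-product circuits of any size and structure, with Lipschitz univariate input functions.

**Theorem 3 (Monotonic PCs need many squares).** *Let $0\le\varepsilon\le1/10$. If $c_1,\dots,c_k$ are admissible and $\sum_ic_i^2$ $\varepsilon$-approximates $\mathsf{PATH}_m$ almost everywhere, then*
$$
k\ \ge\ \tfrac1{100}\min\{\varepsilon^{-2},\ m^{\log_2m}\}.
$$
*Hence some structured monotonic PCs of size $N$ require exact sums of squares of size $N^{\Omega(\log N)}$.*

**Theorem 4 (Exponential separation for purified PCs).** *Under the same assumptions for $\mathsf{TWIN}_m$,*
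$$
k\ \ge\ \tfrac1{100}\min\{\varepsilon^{-2},\ 2^m\}.
$$
*Hence some purified PCs of size $N$ require exact sums of squares of size $2^{N^{\Omega(1)}}$.*

We prove these in Apps. B.3–B.5. Case (a) includes mixtures of squared PCs on different region graphs, as used in the experiments of Loconte et al. (2024). Case (b) shows that, for the usual input functions, dropping decomposability does not help.

Intuitively, if only the edges of one path $\pi$ are switched on, the circuits output a nearly unit vector $\mathbf v_\pi\in\mathbb R^k$. If two paths differ on a single interval, switching on both doubles the target. If the output were then $\mathbf v_\pi+\mathbf v_{\pi'}$, the two vectors would have to be nearly orthogonal. A halving argument shows that this pattern of orthogonality needs a large dimension. The difficulty is that arbitrary input functions give no reason for the outputs to add, and most of the proof establishes that they nearly do.

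## 5 Discussion & Conclusion

Exact representation and approximation order these models differently. For exact representation, monotonic PCs and sums of squares are incomparable, and purified PCs are strictly above both. Once an inverse-polynomial relative error is allowed, sums of squares simulate both other classes. For the log-likelihood, a single polynomial-size square is already within a constant of all of them. These are statements about representation, and they do not guarantee that gradient descent finds the simulating circuit.

Three questions remain. First, we do not know whether $\kappa_k$ is the best constant in Thm. 1. Second, our lower bounds take a limit in the variable domains and do not cover Boolean variables. Third, Thm. 3 is quasi-polynomial rather than exponential.

The last question is tied to Hurwitz's problem on composing sums of squares (see Hrubeš, 2024). Suppose there were bilinear maps $B:\mathbb R^K\times\mathbb R^K\to\mathbb R^{O(K)}$ with $\|B(\mathbf u,\mathbf v)\|=\|\mathbf u\|\|\mathbf v\|$. After reducing a monotonic PC to logarithmic depth (Zhang et al., 2025), one could concatenate vectors at sum units and apply $B$ at product units. This would give an exact sum of squares of size $N^{O(\log N)}$. Any lower bound $N^{\omega(\log N)}$ must therefore rule out such maps.

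## A Circuits

We use the following standard fact.

**Proposition A.1 (Rank bound).** *Let $\mathbf Y$ be the scope of a vtree node of a structured circuit $c$. The matrix of values of $c$, with rows indexed by assignments to $\mathbf Y$ and columns by assignments to $\mathbf X\setminus\mathbf Y$, has rank at most $|c|$.*

*Proof.* By induction towards the root, every unit above the node computes $\sum_g c_g(\mathbf Y)h_g$. Here $g$ ranges over the units at the node and $h_g$ does not depend on $\mathbf Y$. ∎

*Proof of Prop. 1.* Call input and product units *basic*. By merging consecutive sums, we may assume that the inputs of each sum unit are distinct basic units. The size becomes $O(N^2)$.

For each vtree node $\nu$, add a latent variable $H_\nu$ ranging over the basic units at $\nu$, and multiply each such unit $g$ by $\mathbb 1[H_\nu=g]$. Replace all weights and input functions by their square roots. The inputs of every sum unit now have disjoint supports, so squaring creates no cross terms. By induction, squaring a new unit and summing over its latent variables recovers the original unit. ∎

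## B Proofs

### B.1 Log-Likelihood of $k$ Squares

By Prop. 1 it suffices to treat a purified PC $f$ of size $N$. List its vtree nodes as $\nu_1,\dots,\nu_L$, with children before parents, so that $L\le N$. Let $\mathbf a^{(t)}(\mathbf x)$ be the output of Alg. 1 when the matrices after the $t$-th are replaced by identities. Then $\|\mathbf a^{(0)}\|^2=f$ and $\mathbf a^{(L)}=\mathbf b$.

For a basic unit $g$ at $\nu_t$, let $\mathbf y_g(\mathbf x)$ be the vector to which Alg. 1 applies $\mathbf G_{\nu_t}$. No ancestor of $\nu_t$ has been projected yet. We can therefore reshape the outputs into matrices such that
$$
\mathbf a^{(t-1)}(\mathbf x)=\sum_g\mathbf y_g(\mathbf x)\,\mathbf e_g(\mathbf x)^\top,\qquad \mathbf a^{(t)}(\mathbf x)=\mathbf G_{\nu_t}\mathbf a^{(t-1)}(\mathbf x), \tag{2}
$$
where the vectors $\mathbf y_g$ and $\mathbf e_g$ depend only on the earlier matrices.

*Proof of Thm. 1.* Fix $\mathbf x$ and condition on the earlier matrices. Let $\sigma_i$ be the singular values of $\mathbf a^{(t-1)}(\mathbf x)$. By rotation invariance, $\|\mathbf a^{(t)}(\mathbf x)\|^2=\sum_i\sigma_i^2\xi_i$, where each $\xi_i$ has the law of $\chi^2_{K_{\nu_t}}/K_{\nu_t}$. This step preserves the squared norm in expectation. By concavity, it lowers the expected logarithm by at most $\kappa_{K_{\nu_t}}$.

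Take $K=\lceil2N/\eta\rceil$, so that $N\kappa_K\le\eta$. Summing over $t$ gives $\mathbb E\|\mathbf b(\mathbf x)\|^2=f(\mathbf x)$ and, when $f(\mathbf x)>0$,
$$
\mathbb E\log\frac{\|\mathbf b(\mathbf x)\|^2}{f(\mathbf x)}\ge-\kappa_k-\eta .
$$
Let $Z_{\mathbf b}=\int\|\mathbf b\|^2$ and $Z_f=\int f$. Then $\mathbb EZ_{\mathbf b}=Z_f$, and $0<Z_{\mathbf b}<\infty$ almost surely. Jensen's inequality gives $\mathbb E\log(Z_{\mathbf b}/Z_f)\le0$.

Hence $q=\|\mathbf b\|^2/Z_{\mathbf b}$ satisfies $\mathbb E\log(q(\mathbf x)/p(\mathbf x))\ge-\kappa_k-\eta$ whenever $p(\mathbf x)>0$. The same estimates bound the expected negative part uniformly in $\mathbf x$. We may thus average over $\mathcal D$ and exchange the expectations, and some choice of the matrices attains the bound. ∎

### B.2 Uniform Simulation

Below, $C$ denotes absolute constants. For related embedding bounds, see Zhang & Kileel (2023).

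**Lemma B.1.** *Let $S$ be the image of a polynomial map of degree at most $d$ in $n$ real variables, and let $0<\tau,\delta<1/2$. Let $\mathbf G$ have $K\ge C\tau^{-2}(n\log(2d)+\log(1/\delta))$ rows and independent $\mathcal N(0,1/K)$ entries. With probability at least $1-\delta$, every $\mathbf v\in S$ satisfies $\big|\|\mathbf G\mathbf v\|^2-\|\mathbf v\|^2\big|\le\tau\|\mathbf v\|^2$.*

*Proof.* Let $S'$ consist of the normalized non-zero vectors of $S$. Take $P$ points of $S'$ at pairwise distance at least $\rho$, where $\rho\le2$. A random hyperplane through the origin separates a given pair with probability at least $\rho/\pi$. So some $M=n+\lceil2\pi\rho^{-1}\log P\rceil$ hyperplanes give these points distinct strict sign patterns.

By Warren (1968), $M\ge n$ polynomials of degree at most $d$ in $n$ variables have at most $(4edM/n)^n$ strict sign patterns. Thus $y=P^{1/n}$ satisfies $y\le4ed(2+2\pi\rho^{-1}\log y)$, which gives $P\le(Cd/\rho)^{2n}$. For a standard Gaussian vector $\mathbf g$, Dudley's inequality now yields
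$$
w:=\mathbb E\sup_{\mathbf v\in S'}|\langle\mathbf g,\mathbf v\rangle|\le C\sqrt{n\log(2d)}.
$$
The matrix deviation inequality (Liaw et al., 2017) states that $\sup_{\mathbf v\in S'}\big|\|\mathbf G\mathbf v\|-1\big|\le C(w+u)/\sqrt K$ with probability at least $1-2e^{-u^2}$. Take $u^2=\log(2/\delta)$. ∎

*Proof of Thm. 2.* Condition on the matrices before $\nu_t$. By Eq. (2), every column of $\mathbf a^{(t-1)}(\mathbf x)$ has the form $\sum_g\lambda_g\mathbf y_g(\mathbf x)$. This is a polynomial of degree at most $N+1$ in at most $2N$ numbers, namely the $\lambda_g$ and the values of the observed input units. So all columns, for all $\mathbf x$, lie in one set to which Lem. B.1 applies.

Use $\delta=1/(2N)$, with $\tau=\varepsilon/4$ at the root and $\tau=\varepsilon/(4N)$ elsewhere. This needs $k=O(\varepsilon^{-2}N\log N)$ and $K=O(\varepsilon^{-2}N^3\log N)$. With probability at least $1/2$ all steps succeed. The total distortion then lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$. ∎

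### B.3 From Arbitrary Input Functions to Low-Degree Polynomials

Let $F$ be $\mathsf{PATH}_m$ or $\mathsf{TWIN}_m$, let $n$ be its number of variables, and put $\psi=(c_1,\dots,c_k)$. We assume $k\le2^m$, since otherwise both theorems hold.

A *route* is the edge set of a path in the case of $\mathsf{PATH}_m$. For $\mathsf{TWIN}_m$ it is a set $\{(\sigma,i,\alpha_i):i\in[m]\}$, with $\sigma\in\{0,1\}$ and $\alpha\in\{0,1\}^m$. In both cases $F=\|A\|^2$, where $A$ is a vector of multilinear polynomials, all homogeneous of the same degree $\Delta$. Each monomial of $A$ chooses a route and, for each $e$ on it, one product $\prod_aW^e_{a,j,l_a}U^e_{a,l_a}$.

A variable is *idle* at $\mathbf z\in\{0,1\}^n$ if every monomial of $A$ containing it also contains another variable that is zero in $\mathbf z$. An idle variable does not affect $F$, but it might still rotate $\psi$. The first lemma removes this freedom.

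**Lemma B.2 (Boolean limit).** *There is a map $\Psi:\{0,1\}^n\to\mathbb R^k$ such that:*

1. *$\|\Psi\|^2$ $\varepsilon$-approximates $F$ on $\{0,1\}^n$;*
2. *flipping an idle variable does not change $\Psi$;*
3. *in case (a), $\Psi_i$ has rank at most $2^m$ across every vtree node of $c_i$;*
4. *in case (b), the multilinear polynomial of $\Psi$ has degree at most $\Delta$.*

*Proof.* We first pass to a product domain. For each variable, consider the map sending $t$ to the tuple formed by $t$ and the values of all input functions of that variable. For almost every $t$, this tuple lies in the support of the image of Lebesgue measure. Let $T\subseteq(0,1]$ be the full-measure set where this holds for all variables. Both $\psi$ and $F$ are continuous in these tuples, so the approximation holds everywhere on $T^n$.

Let $V_j$ be the span of the functions on $T$ obtained from some $c_i$ by fixing all variables but the $j$-th. This space is finite-dimensional. Its elements are bounded because $F$ is bounded. If $\mathbf u_j(t)$ lists a basis of $V_j$, then
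$$
\psi(\mathbf x)=\Theta(\mathbf u_1(x_1),\dots,\mathbf u_n(x_n))
$$
for a multilinear map $\Theta$. Choose a sequence $\delta\to0$ in $T$ along which every $\mathbf u_j(\delta)$ converges, and define $\mathbf u_j(0)$ as the limit. This extends $\psi$ to $(T\cup\{0\})^n$.

Put $\Psi_\delta(\mathbf z)=\delta^{-\Delta}\psi(\delta\mathbf z)$. Since $F(\delta\mathbf z)=\delta^{2\Delta}F(\mathbf z)$, these maps are bounded, and a subsequence converges to some $\Psi$. The approximation inequalities and the rank bounds of Prop. A.1 are preserved under limits. This proves 1 and 3.

For 2, let variable $j$ be idle at $\mathbf z$. Write $\delta^{-\Delta}\psi(t,\delta\mathbf z_{-j})=\mathbf M_\delta\mathbf u_j(t)$ for a matrix $\mathbf M_\delta$. Idleness gives $F(t,\delta\mathbf z_{-j})=\delta^{2\Delta}F(\mathbf z)$ for all $t$. Hence $\mathbf M_\delta\mathbf u_j(t)$ is bounded uniformly in $\delta$ and $t\in T$. The entries of $\mathbf u_j$ are linearly independent, so $\mathbf M_\delta$ is bounded. Therefore
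$$
\Psi_\delta(1,\mathbf z_{-j})-\Psi_\delta(0,\mathbf z_{-j})=\mathbf M_\delta(\mathbf u_j(\delta)-\mathbf u_j(0))\to0 .
$$

For 4, the coefficient of $\prod_{j\in S}z_j$ in $\Psi_\delta$ is $\delta^{-\Delta}\Theta$ evaluated at $\mathbf u_j(\delta)-\mathbf u_j(0)$ for $j\in S$ and at $\mathbf u_j(0)$ otherwise. In case (b) each $\mathbf u_j$ is Lipschitz, so this coefficient is $O(\delta^{|S|-\Delta})$. ∎

**Strands.** Given permutations $\rho^e_a$ of $[2s]$, fix $W^e_{a,j,l}=\mathbb 1[l=\rho^e_a(j)]$. The variables $U^e$ then split into $2s$ disjoint *strands* $\{U^e_{a,\rho^e_a(j)}:a\in[2m]\}$. Let $z_{e,j}$ be the product of the $j$-th strand. On Boolean inputs,
$$
g_e=\sum_jz_{e,j},\qquad\tilde g_e=\sum_j(-1)^jz_{e,j}.
$$
If a strand contains a zero, its other variables are idle and can be set to zero one at a time. So $\Psi$ is a function $\Phi$ of the bits $z_{e,j}$ alone. We call $\mathbf z_e=(z_{e,j})_j$ a *block*.

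**Lemma B.3 (Degree reduction).** *In case (a), one can choose the permutations and keep $s/2$ even and $s/2$ odd strands in each block, setting the others to zero, so that $\Phi$ has degree at most $2m$ in each block.*

*Proof.* For each $i$ and $e$, take a vtree node of $c_i$ whose scope $\mathbf Y_{i,e}$ contains between one and two thirds of the variables $U^e$. Choose the permutations independently and uniformly.

Let $\phi_a$ be the fraction of the variables $U^e_{a,\cdot}$ in $\mathbf Y_{i,e}$. A given strand lies entirely on one side of this cut with probability $\prod_a\phi_a+\prod_a(1-\phi_a)$. By the AM–GM inequality this is at most $2(2/3)^{2m}$. There are at most $2^m\cdot m^5\cdot2s$ triples $(i,e,j)$. By a union bound, we can fix permutations for which every strand of every $e$ meets both sides of every cut $\mathbf Y_{i,e}$.

Fix $i$ and $e$, and expand
$$
\Phi_i=\sum_{S\subseteq[2s]}\beta_S\prod_{j\in S}z_{e,j},
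$$
where the $\beta_S$ are multilinear polynomials in the other blocks. We claim that at most $2^m$ of them are non-zero.

Substituting the strand products gives the multilinear polynomial of $\Psi_i$ in the variables $U$. By Lem. B.2, it is a sum of at most $2^m$ products across $\mathbf Y_{i,e}$. This stays true when the variables outside gadget $e$ receive real values, and we choose values at which no non-zero $\beta_S$ vanishes. Every strand crosses the cut, so different sets $S$ give different monomials on each side. The coefficient matrix thus has its non-zero entries $\beta_S$ in distinct rows and columns. Their number equals its rank, which proves the claim.

Over all $i$, at most $4^m$ sets $S$ occur in block $e$. Keep a random half of the even strands and a random half of the odd ones. A set $S$ survives with probability at most $2^{-|S|}$. With probability at least $1/2$, no occurring set with $|S|>2m$ survives. Do this for every block. ∎

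In case (b), we choose the permutations and the kept strands arbitrarily.

### B.4 Outputs on Two Routes Nearly Add

For each $e$, choose one kept strand $J_e$ uniformly and independently. For a set $B$ of indices, let $\Phi[B]$ and $F[B]$ denote the values when exactly the strands $J_e$ with $e\in B$ are switched on. For a route $R$, put $\mathbf v_R=\Phi[R]$, so that $0.9\le\|\mathbf v_R\|^2\le1.1$.

**Lemma B.4.** *Let $R\ne R'$ be routes whose union contains no third route, and let $\ell=|R\setminus R'|$. Define $\lambda\in\{0,\pm1\}$ by $F[R\cup R']=2+2\lambda$. Then*
$$
\mathbb E_J\big(\langle\mathbf v_R,\mathbf v_{R'}\rangle-\lambda\big)^2\le18\varepsilon^2+9m^{-\ell}.
$$

*Proof.* Let $\mathbf h=\Phi[R\cup R']-\mathbf v_R-\mathbf v_{R'}$. We first show that $\mathbb E\|\mathbf h\|^2\le m^{-\ell}$.

**Case (a).** Fix the strands $J_e$ on $R\cap R'$ and set all blocks outside $R\cup R'$ to zero. Let $\mathbf y$ and $\mathbf y'$ be the blocks of $R\setminus R'$ and $R'\setminus R$, and define
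$$
\mathbf h(\mathbf y,\mathbf y')=\Phi(\mathbf y,\mathbf y')-\Phi(\mathbf y,\mathbf 0)-\Phi(\mathbf 0,\mathbf y').
$$
If one block of $\mathbf y$ is zero, the variables in its other blocks are idle, so $\Phi(\mathbf y,\mathbf y')=\Phi(\mathbf 0,\mathbf y')$. Also $\Phi(\mathbf y,\mathbf 0)=\mathbf 0$, because $F$ vanishes there. By symmetry, $\mathbf h$ vanishes whenever any of its $2\ell$ blocks is zero.

Switch on each of the $s$ bits of block $e$ independently with probability $\theta_e$, and let $Q(\theta)=\mathbb E\|\mathbf h(\mathbf y,\mathbf y')\|^2$. By Lem. B.3, $Q$ has degree at most $4m$ in each $\theta_e$. We have $g_e\le s$, and $\mathbb E\tilde g_e^2=s\theta_e(1-\theta_e)\le s$ because the kept signs are balanced. So $\mathbb EF\le4s^\ell$ for every $\theta$. Applying this to the three terms of $\mathbf h$ gives
$$
0\le Q\le 9\cdot1.1\cdot4s^\ell\le40s^\ell\quad\text{on }[0,1]^{2\ell}.
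$$

Markov's inequality states that a polynomial $P$ of degree $D$ satisfies $\max|P'|\le2D^2\max|P|$ on $[0,1]$. Applying it once in each variable bounds the coefficient of $\prod_e\theta_e$ in $Q$ by $40s^\ell(32m^2)^{2\ell}$. Since $\mathbf h$ vanishes when a block is zero, this coefficient is the sum of $\|\mathbf h\|^2$ over the $s^{2\ell}$ inputs with exactly one bit on in each block. Hence
$$
\mathbb E_J\|\mathbf h\|^2\le40\,(1024m^4/s)^\ell=40\,(1024/m^2)^\ell\le m^{-\ell}.
$$

**Case (b).** Exactly two monomials of $A$ are switched on. Let $S$ be the union of their variables, so that $|S|>\Delta$. A variable that is on but lies in no complete monomial is idle. So on the subsets of $S$, the map $\Psi$ equals $\mathbf 0$, $\mathbf v_R$, $\mathbf v_{R'}$ or $\Phi[R\cup R']$, according to which monomials are complete. By inclusion–exclusion, $\mathbf h$ is the coefficient of $\prod_{j\in S}z_j$ in $\Psi$. It is zero by Lem. B.2.

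**Inner products.** Both $\Phi[R\cup R']$ and $\mathbf v_R+\mathbf v_{R'}$ have norm at most $2.1$, so their squared norms differ by at most $4.2\|\mathbf h\|$. The squared norms of $\Phi[R\cup R']$, $\mathbf v_R$ and $\mathbf v_{R'}$ are within $4\varepsilon$, $\varepsilon$ and $\varepsilon$ of their targets. Therefore $|\langle\mathbf v_R,\mathbf v_{R'}\rangle-\lambda|\le3\varepsilon+2.1\|\mathbf h\|$. Square and take expectations. ∎

### B.5 Counting the Squares

*Proof of Thm. 3.* For $I\subseteq[m]$, draw $\pi\in[r]^m$ uniformly and obtain $\pi'$ by resampling its coordinates in $I$. Define
$$
\mu(I)=\mathbb E\langle\mathbf v_\pi,\mathbf v_{\pi'}\rangle^2=\mathbb E\,\big\|\mathbb E[\mathbf v_\pi\mathbf v_\pi^\top\mid J,(\pi_i)_{i\notin I}]\big\|_F^2 .
$$
By Jensen's inequality, enlarging $I$ cannot increase $\mu(I)$. For $I=[m]$, the inner expectation is a $k\times k$ matrix of trace at least $0.9$. Thus
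$$
\mu([m])\ge0.81/k. \tag{3}
$$

Let $I$ be a non-empty interval. If $\pi_i\ne\pi'_i$ for all $i\in I$, the union of the two paths contains no third path. Lem. B.4 then applies with $\lambda=0$ and $\ell=|I|+1$. For each $i\in I$, the event $\pi_i=\pi'_i$ has probability $1/r$, and conditioning on it gives the distribution that defines $\mu(I\setminus\{i\})$. Consequently,
$$
\mu(I)\le18\varepsilon^2+9m^{-|I|-1}+\frac1r\sum_{i\in I}\mu(I\setminus\{i\}).
$$

Let $\mu_t$ be the maximum of $\mu$ over intervals of length $2^t$. For $t\ge1$, deleting a point from such an interval leaves a set containing an interval of length $2^{t-1}$. Since $|I|/r\le1/m$,
$$
\mu_t\le18\varepsilon^2+9m^{-2^t-1}+\mu_{t-1}/m,\qquad\mu_0\le1.21 .
$$
Iterating up to $t=\log_2m$ gives
$$
\mu([m])\le19\varepsilon^2+m^{-\log_2m}\Big(1.21+9\sum_{t\ge1}m^{t-2^t-1}\Big)\le19\varepsilon^2+2m^{-\log_2m}.
$$
Together with Eq. (3), this proves the bound on $k$. An exact sum of squares therefore either contains a circuit of size above $2^m$ or has at least $m^{\log_2m}/100$ terms, whereas $N=\mathrm{poly}(m)$. ∎

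*Proof of Thm. 4.* Let $R_\alpha$ and $R'_\alpha$ be the routes for $\alpha$ with $\sigma=0$ and $\sigma=1$. The $2^m\times2^m$ matrix $M_{\alpha\beta}=\langle\mathbf v_{R_\alpha},\mathbf v_{R'_\beta}\rangle$ has rank at most $k$. Lem. B.4 applies to every entry with $\ell=m$. We have $\lambda=0$ off the diagonal and $\lambda=\pm1$ on it. With $\zeta=18\varepsilon^2+9m^{-m}\le1/4$, we get
$$
\mathbb E\sum_\alpha|M_{\alpha\alpha}|\ge2^{m-1},\qquad\mathbb E\|M\|_F^2\le1.21\cdot2^m+4^m\zeta .
$$
The sum $\sum_\alpha|M_{\alpha\alpha}|$ is at most the nuclear norm of $M$, which is at most $\sqrt k\,\|M\|_F$. Taking expectations and squaring gives
$$
k\ge\frac1{4.84\cdot2^{-m}+4\zeta}\ge\frac1{72\varepsilon^2+5\cdot2^{-m}},
$$
and the theorem follows. ∎

## C Additional Related Works

**Succinctness of non-monotonic PCs.** Glasser et al. (2019) compare the exact ranks of HMMs, Born machines and locally purified states. Gonçalves & Zuidberg Dos Martires (2026) extend the unique disjointness separation to all decomposable monotonic PCs, and compare structured with unstructured matrix-valued circuits. Those results concern exact size and do not bound the number of squares needed to simulate a monotonic PC.

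**Proof techniques.** Euler's constant appears as the cost of Gaussian rounding in Anari et al. (2017). Lem. B.3 uses the correspondence between rank and the number of monomials due to Buhrman & de Wolf (2001). Lem. B.4 combines averaging with Markov's inequality, following Nisan & Szegedy (1994). The halving recursion is analogous to the formula lower bound for iterated matrix multiplication of Shamir & Snir (1980), with a squared Frobenius norm in place of a count of monomials. The rank estimate in the proof of Thm. 4 is standard (Alon, 2009).
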